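# Single-Index Estimation for Spatial Point Processes with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang and Loh (2017) proved asymptotic normality of an index estimator when a spatial point process and its covariates both mix at polynomial rates. We obtain the same rate of convergence under arbitrarily long memory. The intensity may be multiplied by an unobserved stationary field, independent of the covariates, whose covariance need not decay. The covariates satisfy a total-variation dependence condition with no rate. We assume bounded covariates, one of them with a conditional density, a nondegenerate identifiable index, and a link whose logarithmic derivative lies in a known compact set. Given both fields, the point pattern is weakly dependent. A final correction is asymptotically normal if the latent field is a mean-square limit of finitely dependent fields, again with no rate. This covers log-Gaussian Cox processes with any spectral density. Under short memory, the asymptotic covariance is within $O(\delta)$ of that of Fang and Loh, where $\delta$ is a small tuning constant. Under long memory, the standard error in their theorem can decay at an arbitrarily small polynomial rate.

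*Key words and phrases:* Asymptotic normality, balancing weights, Cox process, long-range dependence, single-index model.

## 1. Introduction

Covariates such as elevation and soil composition can remain correlated across an entire study region. So can the unmeasured factors that influence a point pattern. When both do, a chance alignment of the two is easily mistaken for a covariate effect.

Let a point process $X$ and a stationary covariate field $Z=(Z_1,Y^T)^T$, with $Y\in\mathbb R^q$, be observed on $W=[0,n]^2$. In the single-index model, the intensity of $X$ given $Z$ is

$$\lambda(s)=\rho(U_{\theta_0}(s)),\qquad U_\theta=Z_1+\theta^TY, \tag{1.1}$$

where the link $\rho$ is unknown. Fang and Loh (2017, Theorem 2) showed that a kernel profile estimator of $\theta_0$ is asymptotically normal. Its rate is $|W|^{1/2}=n$ when their sandwich covariance stays bounded. They require polynomial $\alpha$-mixing of both $X$ and $Z$.

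Weak dependence is also assumed in the parametric theory of Waagepetersen and Guan (2009), and in the semiparametric theory of Lin et al. (2024). The latter requires summable mixing and an integrable $g-1$, where $g$ is the pair correlation function. Guan, Jalilian and Waagepetersen (2015) use $g$ to construct optimal weights for a parametric intensity. Giordano, Kirichenko and Rousseau (2023) obtain nonparametric rates for patterns that are Poisson given ergodic covariates.

The closest results under long memory concern time series. Robinson and Hidalgo (1997) and Hidalgo and Robinson (2002) restore the parametric rate by weighting in the frequency domain. Their regression function is parametric and their errors are additive. In a Cox process, the latent noise is multiplied by the unknown function $\rho(U_{\theta_0})$. This multiplication mixes frequencies, so it can undo the effect of a filter.

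We construct weights whose Fourier transform stays uniformly small *after multiplication by any continuously differentiable function of the index*. The main technical result, Lemma A.1, shows that such weights exist arbitrarily close to the weights implicit in the theorem of Fang and Loh. Under the assumptions of Section 3.1, they give rate $n$ with no decay condition on the latent covariance (Theorem 1). They give asymptotic normality with no decay rate for either field (Theorem 2). The cost under short memory can be made arbitrarily small (Theorem 3). The estimator uses no model for $g$ and no memory parameter.

Section 2 defines the estimator, and Section 3 gives the theory. Section 4 contains examples, including one showing that ergodicity of the covariates is not enough. Section 5 discusses limitations. The lemmas are proved in the Appendix.

## 2. Method

Write

$$\langle f\rangle=n^{-2}\int_W f(s)\,ds,\qquad \langle f\rangle_X=n^{-2}\sum_{s\in X\cap W}f(s),\qquad \|f\|_n^2=\langle|f|^2\rangle .$$

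Let $\Theta\subset\mathbb R^q$ be compact. We rescale the bounded field $Z$ so that $|Z|\le1$ and $|U_\theta|\le1$ for $\theta\in\Theta$. Put $U=U_{\theta_0}$, $\lambda_\theta=\rho(U_\theta)$ and $u_\theta(z)=z_1+\theta^Ty$.

Suppose that $w_0=\rho'/\rho$ belongs to a known compact set $\mathcal W\subset C[-1,1]$. Let $A$ bound its elements, which we extend to $\mathbb R$ by their endpoint values, and let $w_1,w_2,\dots$ be dense in $\mathcal W$. Define

$$\rho_w(u)=\exp\int_0^u w,\qquad \varpi(x)=x+\sup_{w\in\mathcal W}\ \sup_{|u-u'|\le x}|w(u)-w(u')| .$$

The weights that appear in the limit law of Fang and Loh are

$$a(s)=L(s)\{Y(s)-E(Y(s)\mid U(s))\},\qquad L=w_0(U).$$

**Balanced weights.** Let $\Lambda$ be a stationary field with mean one and spectral measure $\mu$, independent of $Z$. For bounded $f$ depending only on $Z$,

$$E\{\langle f(\Lambda-1)\rangle^2\mid Z\}=\int|\langle fe^{i\omega\cdot s}\rangle|^2\mu(d\omega)\le \operatorname{Var}\Lambda(0)\,\sup_\omega|\langle fe^{i\omega\cdot s}\rangle|^2. \tag{2.1}$$

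We want the supremum to be $O(n^{-2})$ when $f$ is a weight multiplied by the unknown link.

Partition $\mathbb R$ into bins $I=[j/B,(j+1)/B)$, where $B=\lceil n\log n\rceil$. Let $\Pi_\theta$ replace a function on $W$ by its averages over the sets $\{U_\theta\in I\}$, and put

$$t_{\theta,w}=(1-\Pi_\theta)\{w(U_\theta)Y\}.$$

Let $\mathcal C_\theta(K)$ be the closed convex set of $\phi\in L^2(W;\mathbb R^q)$ whose coordinates satisfy

$$|\phi_j|\le2A,\qquad |\langle\phi_j1_I(U_\theta)\rangle|\le n^{-4},\qquad |\langle\phi_je^{ikU_\theta+i\omega\cdot s}\rangle|\le\frac{K(1+|k|)^{1/4}}{n} \tag{2.2}$$

for all bins $I$, all $k\in\mathbb Z$ and all $\omega\in\mathbb R^2$.

Fix a tolerance $\delta>0$. Define $\phi[\theta,w,\kappa]$ as the projection of $t_{\theta,w}$ on $\mathcal C_\theta(K)$, where $K\ge\kappa$ is the smallest integer for which the projection is within $\delta$ of $t_{\theta,w}$ in $\|\cdot\|_n$. Such a $K$ exists, since $t_{\theta,w}\in\mathcal C_\theta(2An)$. We use jointly measurable versions of the projections. Choosing weights by convex balance constraints follows Zubizarreta (2015) and Athey, Imbens and Wager (2018).

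**Step 1: a pilot.** Let $\widehat Q$ be the empirical law of $Z(s)$, $s\in X\cap W$. Define probability measures by

$$Q_n^{\theta,w}f=\langle f(Z)\rho_w(U_\theta)\rangle/\langle\rho_w(U_\theta)\rangle .$$

Let $\mathcal F$ be the set of 1-Lipschitz functions bounded by one on the unit ball, and let $(f_k)$ be uniformly dense in it. Put $\mathsf d(Q,Q')=\sum_k2^{-k}|Qf_k-Q'f_k|$. Choose $(\tilde\theta,\tilde w)$ to minimize $\mathsf d(\widehat Q,Q_n^{\theta,w})$ over $\Theta\times\mathcal W$, and set

$$\tilde L=\tilde w(U_{\tilde\theta}),\qquad \hat d_j=\|w_j(U_{\tilde\theta})-\tilde L\|_n,$$

$$\widehat J(\phi)=\langle\phi\tilde LY^T\rangle_X,\qquad \mathcal N(b,\phi)=b+\widehat J(\phi)^{-1}\langle\phi\rangle_X .$$

The pilot may converge very slowly, but its error can be bounded using $Z$ alone. Let $\mathcal Z_n$ be the support of the occupation measure of $Z$ on $W$, and define

$$\eta_n=n^{-1}+\sup_{f\in\mathcal F,\ \omega}\big|\big\langle\{f(Z)-\langle f(Z)\rangle\}e^{i\omega\cdot s}\big\rangle\big|,$$

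$$e_n=\sup\big\{|w(u_\theta(z))-\bar w(u_{\bar\theta}(z))|:\ z\in\mathcal Z_n,\ \mathsf d(Q_n^{\theta,w},Q_n^{\bar\theta,\bar w})\le\eta_n^{1/2}\big\},$$

where both pairs range over $\Theta\times\mathcal W$.

**Step 2: refinement.** Start at $\theta^{(0)}=\tilde\theta$. For $l=0,\dots,\lceil\log_2n\rceil$, put

$$\Delta_l=\min(2^{-l},1/\log n),\qquad \kappa_l=\lceil\min\{\log n,(n2^{-l})^{1/4}\}\rceil .$$

Round $\theta^{(l)}$ to a nearest point $b_l$ of $q^{-1/2}\Delta_l\mathbb Z^q$, and let $j_l$ minimize $\hat d_j$ over $1\le j\le\kappa_l$. Set

$$\theta^{(l+1)}=\mathcal N(b_l,\phi[b_l,w_{j_l},\kappa_l])$$

if this is defined and lies within $3\cdot2^{-l}$ of $b_l$. Otherwise set $\theta^{(l+1)}=b_l$. Call the last iterate $\check\theta$. This applies Le Cam's discretization device at every scale; see van der Vaart (1998, Section 5.7).

**Step 3: a final correction.** Draw $v$ uniformly from $[0,1]^q$ and $v_0$ uniformly from $(0,1/2)$, independently of each other and of everything else. Put

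$$\ell_n=\big\lceil\min\big[\log n,\{e_n+\varpi(n^{-1/2})\}^{-1/2}\big]\big\rceil .$$

Round $\check\theta$ to a nearest point $b$ of $(\ell_n/n)(\mathbb Z^q+v)$. Let $\hat\jmath$ be the first $j\ge1$ with $\hat d_j\le v_0\delta$. The estimator is

$$\hat\theta=\mathcal N(b,\phi),\qquad \phi=\phi[b,w_{\hat\jmath},1]. \tag{2.3}$$

With high probability, the randomization makes these weights coincide with weights that do not depend on $X$. Impagliazzo et al. (2022) use randomly shifted rounding for a similar purpose. Quantities left undefined by an empty pattern or a singular matrix may be set arbitrarily.

## 3. Theoretical Results

For an integer $m\ge1$, let $D_m(s)$ be the total variation distance between the law of $Z(s)$ and its conditional law given $\{Z(s+mj):j\in\mathbb Z^2,\ j\prec0\}$. Here $\prec$ is the lexicographic order.

Let $\alpha(m;h)$ be the strong mixing coefficient of $X$, conditionally on $(Z,\Lambda)$, between sets of area at most $h$ at distance at least $m$. The letters $c$ and $C$ denote positive constants, and "with high probability" means with probability tending to one.

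### 3.1. Assumptions

**B1.** $Z$ is bounded, measurable, stationary, and mixing in the sense of ergodic theory. Given $Y(0)$, the variable $Z_1(0)$ has a Lebesgue density.

**B2.** The point $\theta_0$ is interior to $\Theta$. The link is positive and continuously differentiable on $[-1,1]$, with $\rho'/\rho\in\mathcal W$. If $\lambda(0)$ is almost surely a function of $U_\theta(0)$ for some $\theta\in\Theta$, then $\theta=\theta_0$. The matrix $V=E\{\lambda(0)a(0)a(0)^T\}$ has smallest eigenvalue $v_{\min}>0$.

**B3.** $\Lambda\ge0$ is a measurable stationary field independent of $Z$, with mean one and continuous covariance $c_\Lambda$, and $1/\langle\Lambda\rangle=O_P(1)$. Given $(Z,\Lambda)$, the process $X$ has intensity $\lambda\Lambda$ and a pair correlation function $g_0$ that does not depend on $\Lambda$. There is a nonrandom integrable $\gamma$ with $|g_0(s,t)-1|\le\gamma(s-t)$.

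**B4.** One of the following holds.

(a) $\inf_mED_m(0)=0$.

(b) $\Lambda\equiv1$, and the strong mixing coefficient between $Z(0)$ and $Z(s)$ is at most $C|s|^{-\tau_0}$ for some $\tau_0>2$.

Asymptotic normality needs one more assumption.

**B5.** (i) $EX(Q)^4\le C$ for all unit squares $Q$. Almost surely, $\alpha(m;h)\le Cm^{-\tau}h^{\tau_1}$ for $m,h\ge1$, where $\tau_1\ge0$ and $\tau>10(1+\tau_1)$.

(ii) For every $\varepsilon>0$ there is a bounded measurable field $\Lambda'$, with mean one and a finite range of dependence, such that $(\Lambda,\Lambda')$ is stationary and independent of $Z$, and $E\{\Lambda(0)-\Lambda'(0)\}^2\le\varepsilon^2$.

**Remark 1.** Under B3, model (1.1) holds, and the pair correlation function given $Z$ is

$$g(s,t)=g_0(s,t)\{1+c_\Lambda(s-t)\}.$$

The condition on $\langle\Lambda\rangle$ holds if $\Lambda$ is ergodic or strictly positive. For a Cox process, $g_0=1$ and $\alpha=0$.

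**Remark 2.** Neither B1, B4(a) nor B5(ii) involves a rate. Assumption B5(ii) holds whenever $\Lambda(s)$ is a square-integrable function of a white noise, or of a homogeneous Poisson process, shifted by $s$. To see this, truncate $\Lambda(s)$, condition on the noise in a large disc around $s$, and add a constant to restore the mean. Martingale convergence gives the approximation.

**Remark 3.** Case B4(b) is the weakly dependent regime of Fang and Loh, with explicit exponents and with the mixing of $X$ understood given $Z$. We do not need their smoothness and positivity conditions on the densities of the indices. We do add the known set $\mathcal W$, the conditional density in B1 and the envelope $\gamma$. A closed Hölder ball of any positive order can serve as $\mathcal W$.

Throughout, $\delta$ is fixed, with

$$0<\delta\le\delta_0:=\frac{v_{\min}}{4\max_{[-1,1]}|\rho'|}.$$

The bound $\delta_0$ does not depend on the spatial dependence of $X$ or $Z$.

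### 3.2. Consistency

**Theorem 1.** *Under B1–B4, if $0<\delta\le\delta_0$, then $\check\theta-\theta_0=O_P(|W|^{-1/2})$.*

**Proof.** For large $M_0$, the event

$$\langle\Lambda\rangle\ge1/M_0,\qquad \|\Lambda\|_n\le M_0,\qquad \langle1\rangle_X\le M_0$$

has probability as close to one as desired for large $n$. We work on this event and on the event in Lemma A.3.

Let $\varepsilon\le\delta/5$ be small, depending on $M_0$. Take $r$ so small that $\varpi(2r)\le\varepsilon$ and Lemma A.2 applies within distance $2r$ of $\theta_0$. Take $M$ so large that $\|w_j-w_0\|_\infty\le\varepsilon$ for some $1\le j\le M^{1/4}$. In case (a), also require $M^{1/4}\ge K_0$, with $K_0$ from that lemma.

Put $R_l=\min(2^{-l},r)$. Call a triple $(l,b,j)$ *eligible* if $n2^{-l}\ge M$, $b$ is a point of the $l$th grid within $2R_l$ of $\theta_0$, $1\le j\le\kappa_l$, and $\|w_j(U_b)-L\|_n\le3\varepsilon$. Eligibility depends only on $Z$. The eligible triples lie in a nonrandom set whose size is at most a power of $\log n$.

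By Lemma A.2, with high probability all eligible weights $\phi=\phi[b,w_j,\kappa_l]$ satisfy

$$K=\kappa_l\ \text{ and }\ \|\phi-a\|_n\le9\varepsilon\quad\text{in case (a)},\qquad \|\phi-a\|_n\le\delta+4\varepsilon\quad\text{in case (b)}. \tag{3.1}$$

*The Jacobians.* Put $J^\Lambda(\phi)=\langle\phi\rho'(U)Y^T\Lambda\rangle$. Each entry $F$ of $a\rho'(U)Y^T-V$ is a bounded, centered function of $Z(s)$. By independence and B1,

$$E\langle F\Lambda\rangle^2\le E\Lambda(0)^2\,n^{-4}\iint_{W^2}|EF(s)F(t)|\,ds\,dt\to0 .$$

Hence, uniformly in $\phi$,

$$\|J^\Lambda(\phi)-\langle\Lambda\rangle V\|\le\max|\rho'|\,\|\phi-a\|_n\|\Lambda\|_n+o_P(1). \tag{3.2}$$

Lemma A.4 and a union bound give $\widehat J-J^\Lambda=o_P(1)$ uniformly over eligible triples. For small $\varepsilon$, (3.1) and (3.2) therefore give $\|\widehat J^{-1}\|\le2M_0/v_{\min}$ for all of them, with high probability.

*The noise.* Let $\xi$ be as in Lemma A.4. We bound the probability that $|\xi|>\varepsilon R_l$ for some eligible triple, using Chebyshev's inequality given $Z$. Levels with $2^{-l}>1/\log n$ contribute at most a power of $\log n$ divided by $n^2$. At each remaining level, $R_l=\Delta_l=2^{-l}$ for large $n$, and there are at most $C$ possible grid points. The probability is thus at most

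$$o(1)+\sum_{l:\,n2^{-l}\ge M}\frac{C\kappa_l^3}{\varepsilon^2(n2^{-l})^2}\le o(1)+C\varepsilon^{-2}M^{-5/4}.$$

This is small for large $M$, so we discard that event too.

*Induction.* By Lemma A.3, $|\theta^{(0)}-\theta_0|\le R_0$ with high probability. Suppose that $|\theta^{(l)}-\theta_0|\le R_l$ and $n2^{-l}\ge M$. Then $|b_l-\theta_0|\le2R_l$. Uniformly in $l$ we have $\hat d_{j_l}\le\varepsilon+o_P(1)$, and so $\|w_{j_l}(U_{b_l})-L\|_n\le2\varepsilon+o_P(1)$. The triple $(l,b_l,j_l)$ is therefore eligible. Lemma A.4 gives

$$|\mathcal N(b_l,\phi)-\theta_0|\le\frac{2M_0}{v_{\min}}\{\varepsilon+CM_0\varepsilon+o_P(1)\}R_l\le R_l/2\le R_{l+1}.$$

The step has length at most $5R_l/2$, so it is accepted.

At the first $l$ with $n2^{-l}<M$, the error is at most $M/n$. From then on, step $l$ moves the iterate by at most $4\cdot2^{-l}$. Hence $|\check\theta-\theta_0|\le9M/n$. ∎

### 3.3. Asymptotic normality

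With $b$ and $\phi$ from (2.3), define

$$J_n=\langle\phi\rho'(U)Y^T\rangle,$$

$$\Sigma_n=\langle\phi\phi^T\lambda_b\rangle+n^{-2}\iint_{W^2}\phi(s)\phi(t)^T\lambda_b(s)\lambda_b(t)\{g(s,t)-1\}\,ds\,dt. \tag{3.3}$$

**Theorem 2.** *Under B1–B5, if $0<\delta\le\delta_0$, then $J_n^{-1}$, $\Sigma_n$ and $|W|^{1/2}(\hat\theta-\theta_0)$ are $O_P(1)$. Suppose also that the smallest eigenvalue of $\Sigma_n$ is bounded away from zero in probability, which is automatic when $g_0=1$. Then*

$$|W|^{1/2}\,\Sigma_n^{-1/2}J_n(\hat\theta-\theta_0)\xrightarrow{D}N(0,I_q).$$

**Proof.** Let $\mathcal G=\sigma(Z,v,v_0)$. We first replace $b$ and $\hat\jmath$ by $\mathcal G$-measurable quantities.

Let $b^\circ$ be the rounding of $\theta_0$ on the grid of Step 3. Lemma A.3 gives $\ell_n\to\infty$ in probability. Since $v$ is uniform and independent of $\ell_n$,

$$P(b\ne b^\circ)\le P(n|\check\theta-\theta_0|>M)+E\min(1,2qM/\ell_n).$$

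By Theorem 1, $P(b\ne b^\circ)\to0$.

For each $j$, Lemma A.3 and the ergodic theorem give $\hat d_j\to d_j:=[E\{w_j(U(0))-L(0)\}^2]^{1/2}$ in probability. Almost surely, $v_0\delta$ differs from every $d_j$. So with high probability $\hat\jmath$ equals the first $j^\circ$ with $d_{j^\circ}\le v_0\delta$. We may therefore take $b=b^\circ$ and $\phi=\phi[b^\circ,w_{j^\circ},1]$.

Given $(v,v_0)$, the point $b$ has at most $1+\log n$ possible values, and $\|w_{j^\circ}(U_b)-L\|_n\le\delta/2+o_P(1)$. Apply Lemma A.2 with $\varepsilon=\delta/8$. With high probability,

$$\|\phi-a\|_n\le2\delta,\qquad\text{and }K\le K_0\text{ in case (a)}. \tag{3.4}$$

It follows that $\|J_n-V\|\le v_{\min}/2+o_P(1)$, so $J_n^{-1}=O_P(1)$.

Write $g-1=c_\Lambda+(g_0-1)(1+c_\Lambda)$. The first term contributes a bounded matrix to $\Sigma_n$, by (2.1) and (A.5). So does the second, by B3. If $g_0=1$, then for unit vectors $x$,

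$$x^T\Sigma_nx\ge c\|x^T\phi\|_n^2\ge c|x^TJ_n|^2,$$

which proves the assertion about the smallest eigenvalue.

Next, $n|b-\theta_0|\le\sqrt q\,\ell_n$. By Lemma A.4 and the definition of $\ell_n$,

$$n\widehat J(\hat\theta-\theta_0)=n\xi+O_P\big[\ell_n\{e_n+n^{-1}+\varpi(n^{-1/2})\}\big]=n\xi+o_P(1),$$

and $n\xi=O_P(1)$. Assumption B5(ii) implies $c_\Lambda(s)\to0$ as $|s|\to\infty$. Therefore

$$E\|J^\Lambda-J_n\|^2\le Cn^{-4}\iint_{W^2}|c_\Lambda(s-t)|\,ds\,dt\to0 .$$

Thus $\widehat J-J_n=o_P(1)$, and $nJ_n(\hat\theta-\theta_0)=n\xi+o_P(1)$.

Finally, fix $x\in\mathbb R^q$. Apply Lemma A.5 to $\psi=x^T\Sigma_n^{-1/2}\phi$, restricted to the $\mathcal G$-event on which (3.4) holds and $\Sigma_n\ge M^{-1}I_q$. Since $\lambda_b-\lambda\to0$ uniformly and $\gamma$ is integrable, the variance in that lemma is $|x|^2+o(1)$ on this event. Letting $n\to\infty$ and then $M\to\infty$ proves convergence of the characteristic functions. ∎

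### 3.4. Efficiency

Let $\Sigma_n^*$ be (3.3) with $\phi=a$ and $b=\theta_0$, and let $V_n=\langle aa^T\lambda\rangle$. The covariance in Theorem 2 of Fang and Loh is $V_n^{-1}\Sigma_n^*V_n^{-1}$.

**Theorem 3.** *Suppose that B1–B5 hold and $c_\Lambda$ is integrable. There is a constant $C$ such that, for every $\delta\in(0,\delta_0]$, with high probability*

$$\|J_n^{-1}\Sigma_nJ_n^{-T}-V_n^{-1}\Sigma_n^*V_n^{-1}\|\le C\delta .$$

**Proof.** The kernel $g-1$ now has an integrable envelope in $s-t$, so it defines an operator on $L^2(W)$ whose norm is bounded in $n$. By (3.4),

$$\|\Sigma_n-\Sigma_n^*\|+\|J_n-V_n\|\le C\delta+o_P(1).$$

With high probability, $\Sigma_n$, $\Sigma_n^*$, $J_n^{-1}$ and $V_n^{-1}$ are bounded by constants independent of $\delta$. ∎

For a Poisson process, the covariance is thus within $C\delta$ of $V^{-1}$, the efficient covariance discussed by Fang and Loh.

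## 4. Examples

### 4.1. Gaussian fields

**Proposition 1.** *Let $G_0,\dots,G_k$ be independent, centered, measurable stationary Gaussian fields with spectral densities. Suppose that the densities of $G_1,\dots,G_k$ are each bounded away from zero on some nonempty open set. Let $Z(s)$ be a bounded function of $(G_1(s),\dots,G_k(s))$, let $\Lambda=\exp\{G_0-\operatorname{Var}G_0(0)/2\}$, and let $X$ be Poisson with intensity $\lambda\Lambda$ given these fields. Then $Z$ is mixing, and B3, B4(a) and B5 hold.*

**Proof.** The covariances tend to zero, so the Gaussian fields are mixing. Since $G_0$ is a moving average of white noise, Remarks 1 and 2 give B3 and B5.

For B4(a), consider one of $G_1,\dots,G_k$, with spectral density $f$ and variance $\sigma^2=\int f$. Its restriction to $m\mathbb Z^2$ has spectral density

$$f_m(x)=(2\pi/m)^2\sum_{j\in\mathbb Z^2}f\{(x+2\pi j)/m\}$$

with respect to the uniform law on $[-\pi,\pi]^2$. Approximating $f$ in $L^1$ by continuous functions of compact support shows that $f_m\to\sigma^2$ in $L^1$. Also $f_m\ge c$ for large $m$. Hence the harmonic mean of $f_m$ tends to $\sigma^2$.

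By Kolmogorov's interpolation formula, this harmonic mean is the conditional variance at the origin given all other lattice values. The conditional variance given the lexicographic past therefore also tends to $\sigma^2$, and the conditional mean tends to zero in $L^2$. So the expected total variation distance tends to zero for the Gaussian vector. Applying a function and conditioning on less cannot increase it. ∎

The spectral densities in Proposition 1 may have poles of any integrable strength at unknown frequencies. Even in this class, the normalization of Fang and Loh need not give rate $n$.

**Proposition 2.** *Let $0<\nu<1$, and let $G_0,G_1,G_2$ in Proposition 1 have covariance $R(s)=(1+|s|)^{-\nu}$. Take $Z_1=\frac12\sin G_1$, $Y=\frac12\sin G_2$, $\rho=\exp$, $\Theta=[-1,1]$, $\theta_0=0$ and $1\in\mathcal W$. Then Theorems 1 and 2 apply, but for some $c>0$,*

$$\liminf_n P(\Sigma_n^*\ge cn^{2-2\nu})>0 .$$

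On this event their standard error is at least of order $n^{-\nu}$, whereas ours is $O_P(n^{-1})$.

**Proof.** We have $R(s)=\int e^{-t|s|}\pi(dt)$, where $\pi$ is the gamma law with shape $\nu$. Thus $R$ has a spectral density bounded below on the unit disc. The covariates are independent and have densities, which gives the rest of B1 and B2.

Put $\psi=a\lambda=Ye^{Z_1}$. Fix a smooth, compactly supported $\chi$ equal to one on $[0,1]^2$. For $t\le1/n$, we have $\int_W\psi=\int_W\psi(s)\chi(ts)\,ds$. The spectral density of $e^{-|s|}$ is proportional to $(1+|\omega|^2)^{-3/2}$. Cauchy–Schwarz in the Fourier domain and scaling then give

$$\Big(\int_W\psi\Big)^2\le C\iint_{W^2}\psi(s)\psi(s')e^{-t|s-s'|}\,ds\,ds' .$$

Since $c_\Lambda-R=e^R-1-R$ is positive definite and $\pi[0,1/n]\ge cn^{-\nu}$, it follows that $\Sigma_n^*\ge cn^{2-\nu}\langle\psi\rangle^2$.

Let $\bar R_n=n^{-4}\iint_{W^2}R(s-t)\,ds\,dt\ge cn^{-\nu}$. The covariance of $\sin G_2$ is $e^{-1}\sinh R\ge R/e$. Given $G_1$, the centered variable $\langle\psi\rangle$ therefore has variance at least $c\bar R_n$. Since $R\ge0$, its Lipschitz constant in the Cameron–Martin norm of $G_2$ is at most $C\bar R_n^{1/2}$. Gaussian concentration bounds its fourth moment by $C\bar R_n^2$. The Paley–Zygmund inequality completes the proof. ∎

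### 4.2. Ergodicity of the covariates is not enough

**Proposition 3.** *For each $\nu\in(0,2)$ there is a log-Gaussian Cox model with known link and ergodic covariates, satisfying all assumptions except B4 and the mixing in B1, with the following property. If $0<h_n=o(n^{-\nu/2})$, then no estimator has error $o_P(h_n)$ at every $\theta_0\in(-1,1)$.*

**Proof.** Keep $Z_1$ and $\rho$ from Proposition 2. Let $Y(s)=\frac12\cos(s_1+\vartheta)$, with an independent uniform phase $\vartheta$. Then $Z$ is ergodic, because its components are independent, one mixing and one ergodic. Give $G_0$ the spectral density

$$f(\omega)=f_0(\omega-(1,0))+f_0(\omega+(1,0)),\qquad f_0(\omega)=|\omega|^{\nu-2}(1+|\omega|)^{-4}.$$

On $W$, increasing $\theta_0$ by $h_n$ has the same effect as shifting $G_0$ by $h_n\chi(s/n)Y(s)$. Given $Z$, the squared Cameron–Martin norm of this shift is at most

$$Ch_n^2\int n^4|\hat\chi(n\omega)|^2f_0(\omega)^{-1}\,d\omega\le Ch_n^2n^\nu\to0 .$$

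So the total variation distance between the laws $P_\theta$ and $P_{\theta+h_n}$ of the data tends to zero uniformly in $\theta$.

For an estimator $T$, put $p_n(\theta)=P_\theta(|T-\theta|<h_n/2)$. Then $p_n(\theta)+p_n(\theta+h_n)\le1+o(1)$ uniformly. Integrating over $\theta$ and using dominated convergence shows that $p_n$ cannot tend to one everywhere. ∎

## 5. Discussion

Long memory in both the covariates and an independent latent field need not slow the estimation of a single index. The results concern a new estimator, and we claim no long-memory limit law for the kernel profile estimator. They are pointwise in the underlying law, and independence of $\Lambda$ and $Z$ excludes confounding.

As in Fang and Loh (2017), the normalizing matrices involve unknown quantities, whose estimation we have not studied. The weights solve convex programs with infinitely many constraints, and we have not examined their numerical implementation.

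## Appendix

Recall that $\mathcal G=\sigma(Z,v,v_0)$. For bounded $\mathcal G$-measurable $f$, B3 gives

$$E\{(\langle f\rangle_X-\langle f\lambda\Lambda\rangle)^2\mid\mathcal G\}\le C\|f\|_\infty^2/n^2 . \tag{A.1}$$

Put $\Gamma(\theta)=E|E\{a(0)\mid U_\theta(0)\}|$. Let $p(z_1,y)$ be the conditional density in B1, and regard $a$ as a function of $z$. Then

$$\Gamma(\theta)=\int\Big|\int(ap)(u-\theta^Ty,y)\,P_Y(dy)\Big|\,du\longrightarrow\Gamma(\theta_0)=0\qquad(\theta\to\theta_0), \tag{A.2}$$

by continuity of translation in $L^1$ and dominated convergence.

In the next two lemmas, $S_n$ is any sequence of nonrandom subsets of $\{|\theta-\theta_0|\le r\}\subset\Theta$ whose size is at most a fixed power of $\log n$.

**Lemma A.1.** *Under B1, B2 and B4(a), for every $\varepsilon>0$ there are $r>0$ and an integer $K$ such that, with high probability,*

$$\max_{\theta\in S_n}\ \min_{\phi\in\mathcal C_\theta(K)}\|\phi-a\|_n\le\varepsilon .$$

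**Proof.** It suffices to treat one coordinate, so let $a$ be scalar, with $|a|\le2A$. Write $\sigma_k=(1+|k|)^{1/4}$.

*Duality.* Let $\mathcal H$ be the convex symmetric set of finite sums

$$H(u,s)=\sum_Ic_I1_I(u)+\sum_ld_l\cos(k_lu+\omega_l\cdot s+\vartheta_l),\qquad \sum_I|c_I|\le n^4,\quad \sum_l|d_l|\sigma_{k_l}\le n/K,$$

using only bins that meet $[-1,1]$. Write $H_\theta(s)=H(U_\theta(s),s)$. The quantity $\sup_H\langle\phi H_\theta\rangle$ is nonnegative. If it is at most one, the last two constraints in (2.2) hold. It is therefore enough to make

$$\mathcal V_\theta=\min_{|\phi|\le2A}\ \sup_{H\in\mathcal H}\{\|\phi-a\|_n^2+\langle\phi H_\theta\rangle\}$$

arbitrarily small.

The set $\{|\phi|\le2A\}$ is convex and weakly compact. The objective is convex and weakly lower semicontinuous in $\phi$, and continuous and affine in $H_\theta$. So the minimum and supremum can be interchanged (Sion (1958)). Pointwise,

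$$\min_{|x|\le2A}\{(x-a)^2+xy\}\le\min(ay,\,16A^2-2A|y|)\le aT(y),$$

where $T(y)=\operatorname{sgn}(y)\min\{|y|,(16A-|y|)_+\}$ is bounded and 1-Lipschitz. Hence

$$\mathcal V_\theta\le\sup_{H\in\mathcal H}\langle aT(H_\theta)\rangle . \tag{A.3}$$

*A finite approximation on a lattice.* Fix an integer $m$ and $x\in[0,m)^2$, and consider the points $s_j=x+mj\in W$. Their indices lie in $\{0,\dots,n\}^2$, and for large $n$ there are at least $n^2/(2m^2)$ of them.

Take a grid $\Omega$ on $[0,2\pi)^2$ with spacing at most $1/(2n)$ and at most $Cn^2$ points. By Bernstein's inequality, a trigonometric polynomial of degree at most $n$ in each variable is bounded by twice its maximum modulus on $\Omega$. By duality, every vector $(e^{im\omega\cdot j})_j$ is a combination of the vectors $(e^{i\omega'\cdot j})_j$, $\omega'\in\Omega$, with coefficients of total modulus at most 2.

On the lattice, the trigonometric part of $H$ can thus be written as a finite sum

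$$\sum_\iota d_\iota F_\iota(u,j),\qquad \sum_\iota|d_\iota|\sigma_\iota\le3n/K .$$

Here $F_\iota$ ranges over the sines and cosines of $ku+\omega'\cdot j$, and $\sigma_\iota$ is the corresponding $\sigma_k$.

We use a variant of Maurey's sampling argument (Pisier (1981)). Round each $d_\iota$, independently and without bias, to an adjacent multiple $z_\iota\sigma_\iota/n$, $z_\iota\in\mathbb Z$. The rounding variance is at most $|d_\iota|\sigma_\iota/n$. So the mean squared error of the sum at any $(u,j)$ is at most $3/K$. Also $E\sum_\iota|z_\iota|\sigma_\iota^2\le3n^2/K$. By Markov's inequality, for any values $(u_j)$ there is a rounding whose average squared error at the points $(u_j,j)$ is at most $9/K$, and which satisfies

$$\sum_\iota|z_\iota|\sigma_\iota^2\le9n^2/K .$$

The number of integer arrays obeying this last bound is at most

$$e^{9n^2/\sqrt K}\prod_\iota\sum_{z\in\mathbb Z}e^{-\sqrt K|z|\sigma_\iota^2}\le\exp\Big\{\frac{9n^2}{\sqrt K}+Cn^2\sum_ke^{-\sqrt{K(1+|k|)}}\Big\}\le e^{Cn^2/\sqrt K}.$$

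Round the $c_I$ to multiples of $1/n$, which allows $\exp\{O(n\log^2n)\}$ choices.

For large $n$ we now have a nonrandom family $\mathcal H'$ of at most $e^{Cn^2/\sqrt K}$ functions of $(u,j)$. For every $H$ and every $(u_j)\subset[-1,1]$, some $H'\in\mathcal H'$ approximates $H(u_j,s_j)$ with average absolute error at most $3K^{-1/2}+n^{-1}$.

*Concentration.* Fix $\theta\in S_n$ and $H'\in\mathcal H'$. The variables

$$a(s_j)\,T\{H'(U_\theta(s_j),j)\}$$

are uniformly bounded functions of $Z(s_j)$. Each has mean at most $C\Gamma(\theta)$. Its conditional mean given the lexicographic past of the lattice is therefore at most $C\{\Gamma(\theta)+D_m(s_j)\}$.

By the Azuma–Hoeffding inequality, the average of these variables exceeds the average of their conditional means by more than $\varepsilon'$ with probability at most $\exp(-c\varepsilon'^2n^2/m^2)$. Choose $K$ large, depending on $m$ and $\varepsilon'$. The probability that this happens for some $(\theta,H')$ then tends to zero, uniformly in $x$. The measure of the exceptional set of $x$ is consequently $o_P(1)$.

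Integrating over $x\in[0,m)^2$ and using (A.3) gives

$$\max_{\theta\in S_n}\mathcal V_\theta\le\varepsilon'+C\Big\{K^{-1/2}+\sup_{|\theta-\theta_0|\le r}\Gamma(\theta)+\langle D_m\rangle\Big\}+o_P(1),$$

where $C$ does not depend on $m$ or $K$. The ergodic theorem gives $\langle D_m\rangle\to ED_m(0)$. Choose $\varepsilon'$ small, then $m$ by B4(a), $r$ by (A.2), and finally $K$. ∎

**Lemma A.2.** *Under B1, B2 and B4, for every $\varepsilon>0$ there are $r>0$ and an integer $K_0$ for which the following hold with high probability, simultaneously for $\theta\in S_n$, $w\in\mathcal W$ and integers $\kappa\ge1$. Put $d=\|w(U_\theta)-L\|_n$ and $\phi=\phi[\theta,w,\kappa]$.*

*(i) $\|\phi-a\|_n\le\delta+d+\varepsilon$.*

*(ii) In case (a), if $d+2\varepsilon\le\delta$, then $\phi$ uses $K\le\max(\kappa,K_0)$. If also $\kappa\ge K_0$, then $\|\phi-a\|_n\le2d+3\varepsilon$.*

**Proof.** It suffices to show that

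$$\|t_{\theta,w}-a\|_n\le d+\varepsilon . \tag{A.4}$$

Part (i) is then immediate. In case (a), Lemma A.1 puts $t_{\theta,w}$ within $d+2\varepsilon$ of $\mathcal C_\theta(K_0)$, which gives (ii).

Write $LY=a+m_0(U)$, with $m_0$ bounded. Then

$$\|t_{\theta,w}-a\|_n\le d+\|(1-\Pi_\theta)m_0(U)\|_n+\|\Pi_\theta a\|_n .$$

For Lipschitz $m_1$, the middle term is at most $\|(m_0-m_1)(U)\|_n+\operatorname{Lip}(m_1)(r+1/B)$. By the ergodic theorem, it is made small by choosing $m_1$ close to $m_0$ in $L^2(P_U)$ and then choosing $r$.

For the last term, note that for bounded $f$,

$$\|\Pi_\theta f\|_n^2\le\|f\|_\infty\sum_I|\langle f1_I(U_\theta)\rangle| .$$

In case (a), this gives $\|\Pi_\theta f\|_n^2\le CBn^{-4}$ for $f\in\mathcal C_\theta(K)$. Lemma A.1 then shows that $\|\Pi_\theta a\|_n$ is small.

In case (b), put $p_I=P(U_\theta(0)\in I)$. Each coordinate of $\langle a1_I(U_\theta)\rangle$ has variance at most

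$$Cn^{-2}\int_{\mathbb R^2}\min(p_I,|s|^{-\tau_0})\,ds\le Cn^{-2}p_I^{1-2/\tau_0}.$$

The standard deviations sum to at most $Cn^{-1}B^{1/2+1/\tau_0}$, which tends to zero at a polynomial rate. The absolute means sum to at most $\Gamma(\theta)$. Markov's inequality, a union bound over $S_n$ and (A.2) complete the proof of (A.4). ∎

**Lemma A.3.** *Under B1–B3, $\tilde\theta\to\theta_0$ and $e_n\to0$ in probability. With high probability, $|\tilde L-L|\le e_n$ almost everywhere on $W$ and at every point of $X\cap W$.*

**Proof.** We first show that $\eta_n\to0$, by the van der Corput argument used for the uniform Wiener–Wintner theorem (Bourgain (1990)). Put $F=f(Z)-Ef(Z(0))$. Averaging over shifts in $[0,m]^2$ and applying Cauchy–Schwarz gives

$$\sup_\omega|\langle Fe^{i\omega\cdot s}\rangle|^2\le m^{-4}\int_{[0,m]^2}\int_{[0,m]^2}|\langle F(\cdot+t)F(\cdot+t')\rangle|\,dt\,dt'+O(m/n).$$

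As $n\to\infty$, the right side converges in $L^1$ to the corresponding average of $|EF(t)F(t')|$. By B1, this average tends to zero as $m\to\infty$. Compactness of $\mathcal F$ now gives $\eta_n\to0$ in probability.

Write $Q_n^0=Q_n^{\theta_0,w_0}$ and $F_k=\{f_k(Z)-Q_n^0f_k\}\lambda$. These are uniformly bounded and uniformly Lipschitz functions of $Z(s)$, with $\langle F_k\rangle=0$. By (2.1) and (A.1),

$$E\{\langle f_k(Z)-Q_n^0f_k\rangle_X^2\mid Z\}\le C\eta_n^2$$

uniformly in $k$. Also $\langle1\rangle_X\ge c\langle\Lambda\rangle+o_P(1)$. Hence $\mathsf d(\widehat Q,Q_n^0)=O_P(\eta_n)$, and with high probability

$$\mathsf d(Q_n^{\tilde\theta,\tilde w},Q_n^0)\le2\,\mathsf d(\widehat Q,Q_n^0)\le\eta_n^{1/2}.$$

Almost surely, $Z(s)\in\mathcal Z_n$ for almost every $s\in W$, and therefore for every $s\in X\cap W$. This proves the bound on $\tilde L-L$.

By ergodicity and equicontinuity, $Q_n^{\theta,w}$ converges to its population version $Q^{\theta,w}$ uniformly on $\Theta\times\mathcal W$. Suppose that $Q^{\theta,w}=Q^{\bar\theta,\bar w}$. Then $\log\rho_w(u_\theta(z))-\log\rho_{\bar w}(u_{\bar\theta}(z))$ is constant on a set of full $P_Z$-measure. By B1, almost every point of this set is a limit of other points of the set with the same $y$. Differentiation in $z_1$ gives $w(u_\theta)=\bar w(u_{\bar\theta})$ almost everywhere. By continuity this holds on the support of $P_Z$, which contains $\mathcal Z_n$ almost surely. If one of the pairs is $(\theta_0,w_0)$, B2 also gives $\theta=\bar\theta$.

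Since $(\theta,w)\mapsto Q^{\theta,w}$ is continuous on a compact set, it follows that $e_n\to0$ and $\tilde\theta\to\theta_0$. ∎

**Lemma A.4.** *Assume B1–B4. Let $b\in\Theta$, $K\ge1$ and $\phi\in\mathcal C_b(K)$ be $\mathcal G$-measurable, and put*

$$\xi=\{\langle\phi\rangle_X-\langle\phi\lambda\Lambda\rangle\}+\langle\phi\lambda_b(\Lambda-1)\rangle+\langle\phi\lambda_b\rangle .$$

*Then $|\langle\phi\lambda_b\rangle|\le C/B$ and*

$$\sup_\omega|\langle\phi\lambda_be^{i\omega\cdot s}\rangle|\le CK/n . \tag{A.5}$$

*The moment $E(|\xi|^2\mid\mathcal G)$ is at most $CK^2/n^2$ in case (a), and at most $C/n^2$ in case (b). Moreover,*

$$|\langle\phi\rangle_X-J^\Lambda(\phi)(\theta_0-b)-\xi|\le C\langle\Lambda\rangle\,|b-\theta_0|\,\varpi(|b-\theta_0|).$$

*On the event in Lemma A.3, $\|\widehat J(\phi)-J^\Lambda(\phi)\|\le Ce_n\langle1\rangle_X+\zeta$, where $E(\zeta^2\mid\mathcal G)\le C/n^2$.*

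**Proof.** The link varies by at most $C/B$ on each bin. By (2.2), $|\langle\phi\lambda_b\rangle|\le C/B+CBn^{-4}\le C/B$.

Extend $\rho$ from $[-1,1]$ to a continuously differentiable $2\pi$-periodic function, with Fourier coefficients $\hat\rho_k$. Then

$$\sum_k|\hat\rho_k|(1+|k|)^{1/4}\le\Big\{\sum_k|\hat\rho_k|^2(1+|k|)^2\Big\}^{1/2}\Big\{\sum_k(1+|k|)^{-3/2}\Big\}^{1/2}<\infty .$$

Summing the last constraint in (2.2) against these coefficients gives (A.5). The moment bounds for $\xi$ follow from (2.1) and (A.1).

Next, $\langle\phi\rangle_X-\xi=\langle\phi(\lambda-\lambda_b)\Lambda\rangle$. The expansion follows because $\rho'=w_0\rho$ has modulus of continuity at most $C\varpi$. For the last assertion, take $\zeta=\|\langle\phi LY^T\rangle_X-J^\Lambda(\phi)\|$ and use (A.1) with $L\lambda=\rho'(U)$. ∎

**Lemma A.5.** *Assume B2, B3 and B5. Let $b\in\Theta$ and the scalar function $\psi$ be $\mathcal G$-measurable, with $|\psi|\le C$. Unless $\Lambda\equiv1$, suppose also that $\sup_\omega|\langle\psi\lambda_be^{i\omega\cdot s}\rangle|\le C/n$. Put*

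$$T_1=n\{\langle\psi\rangle_X-\langle\psi\lambda\Lambda\rangle\},\qquad T_2=n\langle\psi\lambda_b(\Lambda-1)\rangle,\qquad s_j^2=E(T_j^2\mid\mathcal G).$$

*Then $E(e^{i(T_1+T_2)}\mid\mathcal G)-e^{-(s_1^2+s_2^2)/2}\to0$ in probability.*

**Proof.** First condition on $(\mathcal G,\Lambda)$. Split $nT_1$ into centered contributions from unit squares $Q$. Their conditional $L^4$ norms are at most $Cm_Q$, where $m_Q^4=E\{X(Q)^4\mid Z,\Lambda\}$ has bounded expectation. By Davydov's inequality (see Doukhan (1994)), the conditional covariance of two contributions is at most

$$Cm_Qm_{Q'}\{1+\operatorname{dist}(Q,Q')\}^{-\tau/2}$$

in absolute value.

Form square blocks of side $\lfloor n^{1/4}\rfloor$, separated by corridors of width $\lfloor n^{1/5}\rfloor$. Only $o(n^2)$ unit squares lie outside the blocks. By the covariance bound, their contribution to $T_1$ is negligible in mean square, and the covariances between distinct blocks are negligible too.

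The conditional characteristic function of the sum over blocks differs from the product over blocks by at most

$$Cn^2\alpha(\lfloor n^{1/5}\rfloor;n^2)\le Cn^{2+2\tau_1-\tau/5}\to0 .$$

By Minkowski's inequality, the fourth moments of the normalized block sums have expected total at most $Cn^{-1/2}$. A Taylor expansion of each factor gives

$$E(e^{iT_1}\mid\mathcal G,\Lambda)-e^{-S(\Lambda)/2}\to0\quad\text{in probability},$$

where

$$S(\Lambda)=\langle\psi^2\lambda\Lambda\rangle+n^{-2}\iint_{W^2}(\psi\lambda\Lambda)(s)\,(\psi\lambda\Lambda)(t)\{g_0(s,t)-1\}\,ds\,dt .$$

Replace $\Lambda$ by $\Lambda'$ from B5(ii), and restrict the double integral to a large fixed range of $|s-t|$. Since $\gamma$ is integrable, this changes $S$ by $O(\varepsilon)$ in $L^1$, uniformly in $n$. Given $\mathcal G$, the result is an average of bounded, finitely dependent variables, with variance $O(n^{-2})$. Since $E\{S(\Lambda)\mid\mathcal G\}=s_1^2$, it follows that $S(\Lambda)-s_1^2\to0$ in $L^1$.

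Now put $T_2'=n\langle\psi\lambda_b(\Lambda'-1)\rangle$. The spectral bound (2.1), applied to the centered field $\Lambda-\Lambda'$, gives

$$E\{(T_2-T_2')^2\mid\mathcal G\}\le C\varepsilon^2$$

uniformly in $n$. The blocking argument above applies to $T_2'$ given $\mathcal G$, because $\Lambda'$ is bounded and finitely dependent. Letting $\varepsilon\to0$ gives $E(e^{iT_2}\mid\mathcal G)-e^{-s_2^2/2}\to0$.

Finally, $T_2$ is measurable with respect to $(\mathcal G,\Lambda)$. Conditioning first on $(\mathcal G,\Lambda)$ and then on $\mathcal G$ proves the lemma. ∎
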